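\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Note on zero-free approximation of the Gaussian Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Laplace transform of a Gaussian has no complex zeros, but that of a non-degenerate distribution on $[-a,a]$ always has some. We ask how far away these zeros can be pushed, and at what cost in accuracy. Unit variance forces a zero of modulus at most $\pi a/2$, and the only extremal distribution is the symmetric binomial (for integer $a^2$). Next, we exclude zeros from the strip $|\Im z|<\pi a/(2h)$ and find the best relative error of approximating $e^{z^2/2}$ on the unit disk as $a\to\infty$. For fixed $h$ strictly between the harmonic numbers $H_k$ and $H_{k+1}$, $k\ge1$, it is asymptotic to an explicit multiple of $a^{-2k}$. For $h=\beta\log a$ with $0<\beta<2$, it is $\exp\{-(2e^{-\gamma}+o(1))a^\beta\log a\}$, where $\gamma$ is Euler's constant. These rates connect the binomial rate $a^{-2}$ to the unconstrained optimum $e^{-\Theta(a^2\log a)}$. They are attained by sums of independent biased signs built from quadratures of Gauss--Legendre type. We also give a consequence for flat Gaussian mixtures.
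\end{abstract}

\section{Zero-free disks}

For a compactly supported probability measure $\mu$ on $\reals$, write
\[
L_\mu(z)\triangleq\int e^{zx}\mu(dx),\qquad \Psi_\mu(t)\triangleq L_\mu(it),\qquad \kappa(z)\triangleq\log L_\mu(z),
\]
and let $\kappa_j=\kappa^{(j)}(0)$ be the cumulants. We compare $\mu$ with $\mathcal N(0,1)$ through
\[
\eps(\mu)\triangleq\sup_{|z|\le1}\big|L_\mu(z)e^{-z^2/2}-1\big|,
\]
which is within a factor $\sqrt e$ of the absolute error on the unit disk. Polyanskiy and Wu \cite[Theorem 2]{PW20} proved that the least error among measures on $[-a,a]$ is $e^{-\Theta(a^2\log a)}$, a rate reached by the Gauss--Hermite quadrature.

No such measure can copy the fact that $e^{z^2/2}$ never vanishes. Indeed, $L_\mu$ has exponential type, so by Hadamard's theorem it has zeros unless $\mu$ is a point mass. How far from the origin, or from the real axis, can these zeros be, and how much accuracy is lost by keeping them away? We treat distance from the origin here and distance from the real axis in Section~\ref{sec:strip}.

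The oldest candidate is de Moivre's. For integer $a^2$, the sum of $a^2$ independent fair signs divided by $a$ has unit variance and Laplace transform $\cosh^{a^2}(z/a)$. Its error is as large as $(1+o(1))/(12a^2)$, but its nearest zeros are at $\pm i\pi a/2$. The next result shows that every other unit-variance distribution on $[-a,a]$ has a zero strictly closer to the origin.

\begin{theorem}\label{th:disk}
Let $\mu$ be a probability measure on $[-a,a]$ with $L_\mu(z)\ne0$ for $|z|<R$. Put $\lambda=\pi/(2R)$ and $n=a/\lambda$. Then
\begin{equation}\label{eq:disk}
\Var(\mu)\le\frac{\pi a}{2R},\qquad\text{and}\qquad |\Psi_\mu(t)|\ge(\cos\lambda t)^n\quad\text{for }-R<t<R.
\end{equation}
More precisely, for every $j\ge1$ the coefficient of $t^{2j}$ in $-\log|\Psi_\mu(t)|$ is at most that in $-n\log\cos\lambda t$. Equality holds for some $j$ if and only if $n$ is an integer and $\mu$ is the law of $\lambda$ times a sum of $n$ independent fair signs.
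\end{theorem}

\begin{remark}
Zero-free regions have mostly been studied as sufficient conditions for asymptotic normality: see Lebowitz, Pittel, Ruelle and Speer \cite{LPRS16}, Michelen and Sahasrabudhe \cite{MS19}, and Eremenko and Fryntov \cite{EF21}. Lower bounds on the variance in terms of the zeros are proved in \cite{MS22}. The order of the upper bound in \eqref{eq:disk} is standard, as the Borel--Carath\'eodory inequality gives $\Var(\mu)\le4a/R$. The case $n=1$ of the second bound is the elementary inequality $|\Psi_\mu(t)|\ge\cos at$. To our knowledge, the sharp bounds for general $R$ and the case of equality are new.
\end{remark}

The proof uses a formula that writes all even cumulants as integrals against one positive measure of known mass. For $0<y\le2$ and $j\ge1$, define
\[
K_j(x+iy)\triangleq\int_0^\infty\xi^{2j-1}\,\frac{\sinh((2-y)\xi)}{(2-y)\sinh^2\xi}\,\cos(x\xi)\,d\xi,
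\]
where the value at $y=2$ is taken by continuity. For each $y$ this is a Schwartz function of $x$, and $\int K_1(x+iy)\,dx=\pi$. We recall that $\xi/\sinh\xi$ is the characteristic function of the density $\frac\pi4\sech^2\frac{\pi x}2$. In particular, $K_1(x+2i)\ge0$.

\begin{lemma}\label{lm:sum}
Let $\mu$ be a probability measure whose support has diameter $\ell<\infty$. Let $z_m=x_m+iy_m$ be the zeros of $L_\mu$ in the upper half-plane, listed with multiplicity, and set
\[
g(x)\triangleq\log\frac{L_\mu(x)}{|L_\mu(x+2i)|}\ge0.
\]
Let $\omega$ be the positive measure that has mass $2-y_m$ at each $z_m$ with $y_m<2$, and density $g/(2\pi)$ on the line $\Im z=2$. Then $\omega$ has total mass $\ell/\pi$, and
\begin{align}
(-1)^{j-1}\kappa_{2j}&=\int K_j\,d\omega,\qquad j\ge1,\label{eq:sum}\\
\kappa''(v)&=\int K_1(z-v)\,\omega(dz),\qquad v\in\reals.\label{eq:tilt}
\end{align}
\end{lemma}

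The idea of integrating $g$ one zero at a time comes from the refinement of Obrechkoff's inequality in \cite{EF16}, and the value of the total mass is a version of the computation there. The same idea is used in \cite{MS22}.

\begin{proof}
Let $\mu_v(dx)\propto e^{vx}\mu(dx)$, whose Laplace transform is $L_\mu(v+z)/L_\mu(v)$. As $v\to\pm\infty$, $\mu_v$ tends to a point mass, so $|L_\mu(v+iy)|/L_\mu(v)\to1$ uniformly for bounded $y$. Thus every horizontal strip contains only finitely many zeros.

The zeros are non-real, come in conjugate pairs, and satisfy $\sum|z_m|^{-2}<\infty$. Hadamard's factorization gives
\begin{equation}\label{eq:had}
(-1)^{j-1}\kappa_{2j}=2(2j-1)!\sum_m\Re\,(y_m-ix_m)^{-2j}
=2\sum_m\int_0^\infty\xi^{2j-1}e^{-y_m\xi}\cos(x_m\xi)\,d\xi.
\end{equation}
It also gives $g=\sum_m g_m$, where, with $u=x-x_m$,
\[
g_m(x)=-\log\Big|1+\frac4{(x-z_m)^2}\Big|
=\frac12\log\frac{u^2+y_m^2}{u^2+(y_m-2)^2}+\frac12\log\frac{u^2+y_m^2}{u^2+(y_m+2)^2}.
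\]
For $p,q\ge0$, the function $\frac12\log\frac{u^2+p^2}{u^2+q^2}$ has $L_1$-norm $\pi|p-q|$ and Fourier transform $\frac\pi\xi(e^{-q\xi}-e^{-p\xi})$ at $\xi>0$. Hence $\|g_m\|_1\le4\pi$ and
\[
\frac1{2\pi}\int g_m(x)\cos(x\xi)\,dx=\frac{\cos(x_m\xi)}{\xi}\Big(2e^{-y_m\xi}\sinh^2\xi-\sinh\big((2-y_m)_+\xi\big)\Big).
\]
Multiply by $\xi^{2j}/\sinh^2\xi$ and integrate over $\xi>0$. This shows that the $m$th term of \eqref{eq:had} equals
\[
\frac1{2\pi}\int g_m(x)K_j(x+2i)\,dx+(2-y_m)K_j(z_m),
\]
with the last summand omitted if $y_m\ge2$. Splitting the integral at $|x|=|z_m|/2$, we find $\int|g_m(x)K_j(x+2i)|\,dx=O(|z_m|^{-2})$. We may therefore sum under the integral, which proves \eqref{eq:sum}.

Applying \eqref{eq:sum} with $j=1$ to $\mu_v$ gives \eqref{eq:tilt}. Finally, integrate \eqref{eq:tilt} over $v$. The order of integration can be changed because $\omega$ has finitely many atoms and $K_1(x+2i)\ge0$. We get $\ell=\kappa'(\infty)-\kappa'(-\infty)=\pi\int d\omega$.
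\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:disk}]
By scaling we may take $R=1$, so that $\lambda=\pi/2$ and $n=2a/\pi$. We claim that
\begin{equation}\label{eq:max}
K_j(z)<K_j(i)\qquad\text{if } z=x+iy\ne i,\quad |z|\ge1,\quad 0<y\le2.
\end{equation}
For $y\ge1$ this follows from $\cos\le1$ and the strict monotonicity of $p\mapsto\sinh(p\xi)/p$. For $0\le y\le1$, write
\[
\frac{\sinh((2-y)\xi)}{2\sinh^2\xi}=e^{-y\xi}+r_y(\xi),\qquad r_y(\xi)=\frac{e^{-y\xi}-e^{-2\xi}\cosh(y\xi)}{2\sinh^2\xi}\ge0,
\]
and let $J(y)=\frac1{(2j-1)!}\int_0^\infty\xi^{2j-1}r_y(\xi)\,d\xi$. If $0<y\le 1$ and $|z|\ge1$, then
\[
\frac{(2-y)K_j(z)}{2(2j-1)!}\le\Re\,(y-ix)^{-2j}+J(y)\le1+J(y),
\]
with equality throughout at $z=i$. Since $\partial_y^2r_y=\xi^2r_y\ge0$, the function $J$ is convex. Since $r_0(\xi)=2/(e^{2\xi}-1)$, we have $J(0)=2^{1-2j}\zeta(2j)\le\pi^2/12<1$. So for $y<1$,
\[
1+J(y)\le1+(1-y)J(0)+yJ(1)<(2-y)(1+J(1)),
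\]
which proves \eqref{eq:max}.

The measure $\omega$ is supported in $|z|\ge1$ and has mass at most $n$. As $K_j(i)>0$, we obtain
\[
(-1)^{j-1}\kappa_{2j}\le nK_j(i).
\]
The left side is $(2j)!$ times the coefficient of $t^{2j}$ in $-\log|\Psi_\mu(t)|$. The right side is the same quantity for $-n\log\cos\lambda t$, because the transform $\cosh\lambda z$ has $\omega=\delta_i$. Both functions are even and their series converge for $|t|<1$, so \eqref{eq:disk} follows.

Equality for some $j$ forces $\omega=n\delta_i$. Then $n$ is an integer, $\ell=2a$, and $g(0)=0$. The last condition says $|\Psi_\mu(2)|=1$, so $\mu$ is supported on $-a+\pi\mathbb Z$. Hence $e^{az}L_\mu(z)$ is a polynomial of degree $n$ in $e^{\pi z}$ with an $n$-fold root at $-1$, that is, $L_\mu(z)=\cosh^n\lambda z$. The converse is clear.
\end{proof}

\begin{remark}
For a random variable on $\{0,\dots,N\}$ with variance $\sigma^2>0$, the theorem says that the generating polynomial has a root $w$ with $|\log w|\le\pi N/(4\sigma^2)$. The polynomial $2^{-N}(1+w)^N$ shows that this is sharp for every $N$.
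\end{remark}

\section{Zero-free strips}\label{sec:strip}

Let $E(a,R)$ be the infimum of $\eps(\mu)$ over the probability measures $\mu$ on $[-a,a]$ with $L_\mu(z)\ne0$ for $|\Im z|<R$. Call such measures \emph{admissible}. Throughout this section,
\[
\lambda\triangleq\frac\pi{2R},\qquad h\triangleq a\lambda=\frac{\pi a}{2R},\qquad H_k\triangleq1+\frac12+\dots+\frac1k,\qquad H_0\triangleq0.
\]
By Theorem~\ref{th:disk}, an admissible measure has variance at most $h$, so the error cannot tend to zero for fixed $h<1$. Past this point, the rate gains a factor $a^{-2}$ each time $h$ crosses a harmonic number.

\begin{theorem}\label{th:strip}
Let $a\to\infty$.
\begin{enumerate}
\item[(i)] If $h$ is fixed and $H_k<h<H_{k+1}$ for some $k\ge1$, then
\[
E(a,R)=(1+o(1))\frac{\Delta}{2k+2}\Big(\frac ha\Big)^{2k},\qquad
\Delta\triangleq\frac{4^{k+1}}{\binom{2k+2}{k+1}^2}\cdot\frac{(H_{k+1}-h)(H_{k+1}-H_{k-1})}{h-H_{k-1}}.
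\]
\item[(ii)] If $h\to\infty$ and $e^h=o(R^2)$, then, with $\gamma$ denoting Euler's constant,
\[
\log\frac1{E(a,R)}=(2e^{-\gamma}+o(1))\,e^h\log a.
\]
\end{enumerate}
In both cases the asymptotics are attained by sums of independent $\{\pm\lambda\}$-valued variables.
\end{theorem}

\begin{remark}
For large $R$, a zero-free strip forces a standardized distribution to satisfy $\eps(\mu)=O(1/R)$ \cite[Theorem 1]{EF21}; see also \cite{MS19}. Theorem~\ref{th:strip} shows that, under a support constraint, the same hypothesis also keeps the distribution away from the Gaussian. Part (ii) covers $h=\beta\log a$ for every $0<\beta<2$. Combined with monotonicity in $R$ and the lower bound of \cite{PW20}, it gives
\[
E\Big(a,\frac{\pi a}{2\beta\log a}\Big)=\exp\big\{-a^{\min(\beta,2)+o(1)}\big\}\qquad\text{for every fixed }\beta>0.
\]
\end{remark}

We first reduce the question to a moment problem. Let $U$ be the uniform distribution on $(-1,1)$. For a finite positive measure $\nu$ on $(-1,1)$, put
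\[
M(\nu)\triangleq\int\frac{\nu(dt)}{1-t^2},\qquad e_j(\nu)\triangleq\int t^j\,d(\nu-U).
\]

\begin{lemma}\label{lm:rep}
For every admissible $\mu$ there is a positive measure $\nu$ on $(-1,1)$ with $M(\nu)\le h$ such that, for $z$ near $0$ and $s=\tanh\lambda z$,
\begin{equation}\label{eq:rep}
\kappa'(z)-z=\kappa_1+\frac1\lambda\sum_{j\ge0}(-1)^je_j(\nu)\,s^{j+1}.
\end{equation}
\end{lemma}

The positivity of $\nu$ is an integral form of the monotonicity of $y\mapsto|L_\mu(x+iy)|$, which is proved by reflection for $0\le y\le R/2$ in \cite[Lemma 4.1]{MS19} and \cite[Lemma 1]{EF21}. We need the full width and derive it from Lemma~\ref{lm:sum}.

\begin{proof}
Suppose first that $R=1$, so $\omega$ lives on $1\le y\le2$. With $p=2-y\in[0,1]$, the Fourier transform of $K_1(\cdot+iy)$ is
\[
\pi\cdot\frac\xi{\sinh\xi}\cdot\frac{\sinh p\xi}{p\sinh\xi}.
\]
The last factor is a characteristic function; for $0<p<1$ its density is $\frac{\sin\pi p}{2p(\cosh\pi x+\cos\pi p)}$. By \eqref{eq:tilt}, there is thus a positive measure $\tau$ with
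\[
\kappa''(x)=\int\sech^2(\lambda(x+v))\,\tau(dv),\qquad x\in\reals.
\]
By scaling, such a representation holds for every $R$. Integrating it over $\reals$ gives $\tau(\reals)\le a\lambda=h$. Let $\nu$ be $1-t^2$ times the image of $\tau$ under $t=\tanh\lambda v$, so that $M(\nu)=\tau(\reals)$. Integrating from $0$ to $z$ and using the addition formula for $\tanh$, we get
\[
\kappa'(z)=\kappa_1+\frac s\lambda\int\frac{\nu(dt)}{1+ts}.
\]
Now subtract the identity $z=\frac s\lambda\int\frac{U(dt)}{1+ts}$ and expand in powers of $s$.
\end{proof}

The Gaussian thus corresponds to $\nu=U$, for which $M(U)=\infty$, and we need to match the moments of $U$ within the budget $M(\nu)\le h$. Let $P_r$ be the Legendre polynomials, normalized by $P_r(1)=1$ (see \cite{Sze75} for the classical facts used below). If $j\le r$ have the same parity, then
\begin{equation}\label{eq:harm}
\int\frac{1-P_rP_j}{1-t^2}\,dU=\int\frac{1-P_rP_j}{1-t}\,dU=\int\frac{1-P_r}{1-t}\,dU=H_r.
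\end{equation}
The three steps use symmetry, the orthogonality of $P_r$ to $(1-P_j)/(1-t)$, and the Christoffel--Darboux identity $\frac{P_{r-1}-P_r}{1-t}=\frac1r\sum_{l<r}(2l+1)P_l$.

For an even or odd real polynomial $q$ with $q(1)=1$, define the polynomial $Q_q\triangleq(1-q^2)/(1-t^2)$. Then
\begin{equation}\label{eq:dual}
M(\nu)\ge\int Q_q\,d\nu,\qquad\text{with equality if $q$ vanishes on the support of $\nu$.}
\end{equation}
In particular, the $k$-point Gauss quadrature $G_k$ of $U$ has $M(G_k)=H_k$.

The next lemma is a converse to Lemma~\ref{lm:rep}. It rests on an equal-weight quadrature of the kind studied in \cite{Kan15,GP17}. We construct it by the one-dimensional case of the argument of Bondarenko, Radchenko and Viazovska \cite{BRV13}.

\begin{lemma}\label{lm:round}
Let $\nu$ be a symmetric probability measure on $(-1,1)$, let $m\ge2$ be even, and let $0<\eta<1$. Suppose that
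\[
(1-\eta)M(\nu)+\eta H_m+\lambda^2\le h\qquad\text{and}\qquad\eta\ge10^7m\lambda^2.
\]
Then some sum of independent $\{\pm\lambda\}$-valued variables has an admissible law with $\kappa_1=0$, for which \eqref{eq:rep} holds with a probability measure $\nu'$ satisfying $e_j(\nu')=(1-\eta)e_j(\nu)$ for all $j<m$.
\end{lemma}

\begin{proof}
Consider the symmetric positive measure
\[
\rho=\frac{(1-\eta)\nu+\eta(1-P_m)U}{\lambda^2(1-t^2)}+p\,(\delta_{-1}+\delta_1),
\]
where $p\in[0,\frac12)$ is chosen to make the total mass an integer $N$. By \eqref{eq:harm}, $N\lambda^2\le h$. We will find $t_1,\dots,t_N\in[-1,1]$ such that $\sum_l\delta_{t_l}$ and $\rho$ have the same moments up to order $m+1$.

Given these points, take independent signs $S_l$ with means $t_l$. The variable $\lambda\sum_lS_l$ lies in $[-a,a]$ and has mean zero. Its Laplace transform $\prod_l(\cosh\lambda z+t_l\sinh\lambda z)$ has no zeros in $|\Im z|<R$. Differentiating the logarithm gives \eqref{eq:rep} with $\nu'=\lambda^2\sum_l(1-t_l^2)\delta_{t_l}$. This measure has the required moments, because $P_m$ is orthogonal to $t^j$ for $j<m$.

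To find the points, substitute $t=\cos\theta$ and view $\rho$ as a measure on $[0,\pi]$. Laplace's integral gives $|P_m(\cos\theta)|\le\frac1\pi\int_0^\pi(1-\sin^2\theta\sin^2\varphi)^{m/2}d\varphi$, and hence
\[
1-P_m(\cos\theta)\ge\tfrac12\big(1-e^{-m\sin^2\theta/4}\big)\ge\tfrac1{16}\min(1,m\sin^2\theta).
\]
So $\rho$ dominates $\frac{\eta}{32\lambda^2}\min(1,m\sin\theta)\,d\theta$. Set $\delta=1/(100m)$. On the middle half of any subinterval of length $\delta$ we have $m\sin\theta\ge10^{-3}$, so that half has mass greater than $1$. Cutting $\rho$ at its quantiles therefore yields probability measures $\rho_1,\dots,\rho_N$, carried by intervals $I_l$ of length $|I_l|\le\delta$ that cover $[0,\pi]$ and have disjoint interiors. Let $\bar\theta_l$ be the mean of $\rho_l$.

Let $V$ be the real span of $\cos\theta,\dots,\cos(m+1)\theta$, with norm $\|f\|=\int_0^\pi|f'|$. For $f\in V$, put
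\[
\theta_l(f)=\bar\theta_l+|I_l|\,\frac{f'(\bar\theta_l)}{\max(|f'(\bar\theta_l)|,\delta)},\qquad
A_l=\int_{\bar\theta_l-\delta}^{\bar\theta_l+\delta}|f''|.
\]
Expanding $f$ to first order at $\bar\theta_l$, we obtain
\[
f(\theta_l(f))-\int f\,d\rho_l\ge|I_l|\big(|f'(\bar\theta_l)|-\delta-2A_l\big)\ge\int_{I_l}|f'|-|I_l|(\delta+3A_l).
\]
The intervals whose $\bar\theta_l$ is within $\delta$ of a given point have total length at most $4\delta$. By Bernstein's inequality in $L_1$,
\[
\sum_l|I_l|A_l\le4\delta\int_0^{2\pi}|f''|\le8\delta(m+1)\|f\|.
\]
Thus, whenever $\|f\|=1$,
\[
\sum_lf(\theta_l(f))-\int f\,d\rho\ge1-\pi\delta-24\delta(m+1)>0.
\]
In other words, the continuous map $\Lambda:V\to V^*$ given by $\Lambda(f)=\sum_l\delta_{\theta_l(f)}-\rho$ satisfies $\langle\Lambda(f),f\rangle>0$ on the unit sphere. By Brouwer's theorem, $\Lambda(f)=0$ for some $f$. Take $t_l=\cos\theta_l(f)$.
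\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strip}]
In both parts $\lambda\to0$ and $\log(1/\lambda)\sim\log a$. We assume $\lambda\le1/4$. On the unit disk we then have $|s|\le\tan\lambda\le2\lambda$, and \eqref{eq:rep} holds there.

\emph{Lower bounds.} Let $\mu$ be admissible with $\eps=\eps(\mu)\le1/2$, and take $\nu$ from Lemma~\ref{lm:rep}. On the unit disk,
\begin{equation}\label{eq:log}
|\kappa(z)-z^2/2|\le-\log(1-\eps)\le2\eps.
\end{equation}
Hence $|\kappa'(z)-z|\le4\eps$ for $|z|\le1/2$, a range that includes $|s|\le\lambda/4$. Cauchy's estimate in the variable $s$ gives
\begin{equation}\label{eq:ej}
|e_j(\nu)|\le16\,\eps\,(4/\lambda)^j,\qquad j\ge0.
\end{equation}

For (ii), let $r$ be the least integer with $H_{r-1}\ge h$, so that $r\sim e^{h-\gamma}$. Since $|P_r|\le5^r$ on $|t|=2$, the coefficients of $Q_{P_r}$ have absolute sum at most $25^r$. By \eqref{eq:harm}, \eqref{eq:dual} and \eqref{eq:ej},
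\[
\frac1r\le H_r-h\le\int Q_{P_r}\,d(U-\nu)\le16\cdot25^r(4/\lambda)^{2r-2}\eps.
\]
Therefore $\eps\ge(\lambda/40)^{2r}$, as required.

For (i), let $b=2^{-k-1}\binom{2k+2}{k+1}$ be the leading coefficient of $P_{k+1}$, and let $B=H_{k+1}-H_{k-1}$. Put $q_\alpha=\alpha P_{k+1}+(1-\alpha)P_{k-1}$. By \eqref{eq:harm}, for fixed $\alpha$ and any $\nu$,
\begin{equation}\label{eq:alpha}
\int Q_{q_\alpha}\,d\nu=H_{k+1}-B(1-\alpha)^2+\alpha^2b^2e_{2k}(\nu)+O\Big(\max_{j<2k}|e_j(\nu)|\Big).
\end{equation}
For $D\ge0$, define
\[
F(D)\triangleq\max_\alpha\big\{H_{k+1}-B(1-\alpha)^2-\alpha^2b^2D\big\}=H_{k+1}-\frac{Bb^2D}{B+b^2D}.
\]
This function is strictly decreasing, and $F(\Delta)=h$.

It suffices to consider measures with $\eps=O(\lambda^{2k})$. Then \eqref{eq:ej} gives $e_j(\nu)\to0$ for $j<2k$. Use \eqref{eq:dual} and \eqref{eq:alpha} with $\alpha=B/(B+b^2\Delta)$, the maximizer for $D=\Delta$. We get $h\ge h+\alpha^2b^2(\Delta+e_{2k}(\nu))+o(1)$, that is, $e_{2k}(\nu)\le-\Delta+o(1)$. By \eqref{eq:rep}, the coefficient of $z^{2k+2}$ in $\kappa(z)$ is
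\[
\frac{\lambda^{2k}}{2k+2}\big(e_{2k}(\nu)+o(1)\big).
\]
By \eqref{eq:log}, its modulus is at most $(1+o(1))\eps$. Since $\lambda=h/a$, this is the lower bound in (i).

\emph{Upper bounds.} Suppose that \eqref{eq:rep} holds with $\kappa_1=0$ and a probability measure $\nu'$ having $e_j(\nu')=0$ for $j<2k$. Since $|e_j(\nu')|\le2$ for all $j$, on the unit disk we have
\begin{equation}\label{eq:up}
\kappa'(z)-z=e_{2k}(\nu')\frac{s^{2k+1}}\lambda+O\big((2\lambda)^{2k+1}\big),
\end{equation}
with an absolute implied constant.

For (ii), fix $\eta\in(0,1)$ and let $k$ be the largest integer with $H_k\le h-2\eta$. Then $k\sim e^{h-2\eta-\gamma}=o(\lambda^{-2})$ and $H_{2k}\le H_k+1$. For large $a$, Lemma~\ref{lm:round} therefore applies with $\nu=G_k$ and $m=2k$. By \eqref{eq:up}, $E(a,R)=O((2\lambda)^{2k})$. Letting $\eta\downarrow0$ proves (ii).

For (i), put $D_*=-e_{2k}(G_k)>0$. From \eqref{eq:dual} and \eqref{eq:alpha} we get $F(D_*)\le M(G_k)=H_k<h$, so $\Delta<D_*$. Fix $D\in(\Delta,D_*)$, and let $\nu$ be the $(k+1)$-point Gauss quadrature of
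\[
\frac D{D_*}G_k+\Big(1-\frac D{D_*}\Big)U.
\]
This is a symmetric measure on $(-1,1)$ with $e_j(\nu)=0$ for $j<2k$ and $e_{2k}(\nu)=-D$. Let $q$ be the polynomial of degree $k+1$ that vanishes at its nodes and has $q(1)=1$. Then $q$ has the parity of $k+1$, and $\int t^jq\,dU=\int t^jq\,d\nu=0$ for $j\le k-2$. Hence $q=q_\alpha$ for some $\alpha$. The equality case of \eqref{eq:dual}, together with \eqref{eq:alpha}, gives $M(\nu)\le F(D)<h$.

For large $a$ we can now apply Lemma~\ref{lm:round} with $m=2k+2$ and a small fixed $\eta$. Integrating \eqref{eq:up} yields
\[
E(a,R)\le(1+o(1))\frac{D\lambda^{2k}}{2k+2}.
\]
Letting $D\downarrow\Delta$ completes the proof.
\end{proof}

\begin{remark}
The same argument gives a non-asymptotic statement. If $\mu$ is supported on $[-a,a]$ and shares its first $2k$ moments with $\mathcal N(0,1)$, then $L_\mu$ has a zero with
\[
|\Im z|\le\frac{\pi a}{2H_k}.
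\]
Indeed, for any zero-free strip, \eqref{eq:rep} gives $e_j(\nu)=0$ for $j\le2k-2$, and so $h\ge\int Q_{P_k}\,d\nu=H_k$. The construction in (i) shows that the constant $\pi/(2H_k)$ is best possible for every $k$. We have not determined the asymptotics of $E(a,R)$ at the thresholds $h=H_k$ themselves.
\end{remark}

\section{Flat Gaussian mixtures without zeros}

Let $\phi$ be the standard normal density and let $f=w*\phi$ be a mixture with mixing distribution $w$ on $[-a,a]$. The Gauss--Hermite quadrature is used in \cite[Corollary 3]{PW20} to build such mixtures that are extremely flat near the origin. The complex zeros of $f$ are the poles of the score $f'/f$. Theorem~\ref{th:strip} tells us how wide a strip of analyticity the score of a flat mixture can have.

\begin{corollary}
Fix $0<\beta<2$. Let $R_\beta(a)$ be the supremum of those $R$ for which some mixture $f$ with means in $[-a,a]$ has no zeros in $|\Im z|<R$ and satisfies
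\[
|f(z)-f(0)|\le e^{-a^\beta}f(0)\qquad\text{for all }|z|\le1.
\]
Then, as $a\to\infty$,
\[
R_\beta(a)=(1+o(1))\frac{\pi a}{2\beta\log a}.
\]
\end{corollary}

\begin{proof}
The relation $\mu(dx)\propto e^{-x^2/2}w(dx)$ is a bijection on the probability measures on $[-a,a]$, and it gives $f(z)/f(0)=L_\mu(z)e^{-z^2/2}$. So we are asking for an admissible $\mu$ with $\eps(\mu)\le e^{-a^\beta}$. Take $R=\pi a/(2\beta'\log a)$ with $\beta'$ fixed and $a$ large. By Theorem~\ref{th:strip}(ii), such a $\mu$ exists if $\beta'=\beta$, and does not exist if $0<\beta'<\beta$.
\end{proof}

\begin{remark}
Suppose zeros are excluded only from the disk $|z|<ca$. By Theorem~\ref{th:disk} and the binomial example, the error can tend to zero if $c<\pi/2$ and cannot if $c>\pi/2$, just as for strips. The rates, however, are different for small $c$. For $z=x+iy$ with $|x|+|y|<a$, the Gaussian tail bound gives
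\[
\Big|e^{-z^2/2}\int_{|t|>a}e^{zt}\phi(t)\,dt\Big|\le e^{(y^2-(a-|x|)^2)/2}<1.
\]
So the Gaussian conditioned on $[-a,a]$ has error $e^{-\Omega(a^2)}$ and no zeros in $|z|<a/\sqrt2$.

For $c>1$, on the other hand, the error is at least $a^{-O(1)}$. To see this, fix $1<c_1<c_2<c$ and let $W(z)=a^{-2}\kappa(az)-z^2/2$. By Borel--Carath\'eodory, $W=O(1)$ on $|z|\le c_2$. Since $W'(x)\le1-x$ for real $x$, we have $\max_{|z|\le c_1}|W|\ge(c_1-1)^2/4$. The three-circles theorem, used as in \cite{PW20}, gives $\max_{|z|\le1/a}|W|\ge a^{-O(1)}$, and \eqref{eq:log} finishes the argument. Thus super-polynomial accuracy ends at some critical $c\in[1/\sqrt2,1]$. Finding its value is an \emph{open question}.
\end{remark}

\begin{thebibliography}{LPRS16}

\bibitem[BRV13]{BRV13}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska.
\newblock Optimal asymptotic bounds for spherical designs.
\newblock {\em Annals of Mathematics}, 178:443--452, 2013.

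\bibitem[EF16]{EF16}
A.~Eremenko and A.~Fryntov.
\newblock Remarks on the Obrechkoff inequality.
\newblock {\em Proceedings of the American Mathematical Society}, 144:703--707, 2016.

\bibitem[EF21]{EF21}
A.~Eremenko and A.~Fryntov.
\newblock Stability in the Marcinkiewicz theorem.
\newblock arXiv:2106.14078, 2021.

\bibitem[GP17]{GP17}
S.~Gilboa and R.~Peled.
\newblock Chebyshev-type quadratures for doubling weights.
\newblock {\em Constructive Approximation}, 45:193--216, 2017.

\bibitem[Kan15]{Kan15}
D.~M. Kane.
\newblock Small designs for path-connected spaces and path-connected homogeneous spaces.
\newblock {\em Transactions of the American Mathematical Society}, 367:6387--6414, 2015.

\bibitem[LPRS16]{LPRS16}
J.~L. Lebowitz, B.~Pittel, D.~Ruelle, and E.~R. Speer.
\newblock Central limit theorems, Lee--Yang zeros, and graph-counting polynomials.
\newblock {\em Journal of Combinatorial Theory, Series A}, 141:147--183, 2016.

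\bibitem[MS19]{MS19}
M.~Michelen and J.~Sahasrabudhe.
\newblock Central limit theorems and the geometry of polynomials.
\newblock arXiv:1908.09020, 2019.

\bibitem[MS22]{MS22}
M.~Michelen and J.~Sahasrabudhe.
\newblock Anti-concentration of random variables from zero-free regions.
\newblock {\em Discrete Analysis}, 2022. arXiv:2102.07699.

\bibitem[PW20]{PW20}
Y.~Polyanskiy and Y.~Wu.
\newblock Note on approximating the Laplace transform of a Gaussian on a complex disk.
\newblock arXiv:2008.13372, 2020.

\bibitem[Sze75]{Sze75}
G.~Szeg\H{o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, 4th edition, 1975.

\end{thebibliography}
\end{document}
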